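# The Worse of Two Structures: A Sharp Threshold for Simultaneously Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kümmerle and Maly recover row-sparse, low-rank matrices by an iteratively reweighted least squares (IRLS) method that adds one weight operator for each structure. We ask how many Gaussian measurements this method needs from its own initialization. The answer is governed by the *less* favorable structure. For tall $n_1\times n_2$ matrices and $m=o(n_1)$ measurements, the iterates stay near the minimum-norm solution forever, whatever the data. For rank-one matrices with $s$ non-zero rows of equal norm, we find the exact threshold at which the best relative error along the trajectory drops from $1-o(1)$ to $o(1)$. It lies between one and four times $\frac{5\sqrt5-11}{8}\max\{n_1,sn_2\}$. The method can therefore need more measurements than a convex single-structure method by an unbounded factor.

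## 1 Introduction

Consider the reconstruction of $X_\star\in\mathbb R^{n_1\times n_2}$ from linear observations $y=\mathcal A(X_\star)\in\mathbb R^m$, where $X_\star$ has rank $r$ and $s$ non-zero rows. For Gaussian $\mathcal A$, nuclear norm minimization needs $O(r(n_1+n_2))$ observations [CRPW12]. Minimizing the sum of the row norms needs $O(s(n_2+\log n_1))$ [RRN12]. There are only about $r(s+n_2)$ degrees of freedom, but combining the two norms does not improve on the order of the better one [OJF+15].

Kümmerle and Maly [KM23] instead combine two non-convex surrogates in an IRLS method. Their local convergence theorem concerns nearly optimal $m$. In their experiments, the method starts from the minimum-norm solution and succeeds close to the number of degrees of freedom. This suggests that the two structures cooperate along the whole trajectory. We ask whether they do: *can a second, correct prior prevent IRLS from getting started?*

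### 1.1 Contribution

We analyze the algorithm of [KM23] unchanged, with the same measurements in every iteration.

1. Theorem 2.1 shows that for tall matrices and $m=o(n_1)$, the algorithm stagnates for all data and all time. This includes problems that a convex method solves with $O(\log n_1)$ measurements.
2. Theorem 2.2 gives the exact threshold for approximate recovery of rank-one matrices with equal row norms. It is symmetric in $n_1$ and $sn_2$, and has the order of their maximum.
3. The proofs reduce the algorithm to an explicit recursion in $\mathbb R^3$. Below the threshold they control infinitely many iterations, although the linearized dynamics does not contract in the bulk of the spectrum.

### 1.2 Related Work

**Sparse and low-rank recovery.** The lower bounds of [OJF+15] concern convex programs and involve the minimum of the two single-structure complexities. The guarantees of [LWB18, EKPU23, KM23] are local or rest on a suitable initialization. The closest work is [KM23], which leaves the global behavior open. We use its descent theorem, but not its local theorem.

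**Iteratively reweighted least squares.** Global guarantees are known for convex objectives [DDFG10, KMS26] and for robust subspace recovery [LLMZ25]. Low-rank and sparse weights with fixed smoothing were combined in [LLY14]. Aravkin, Burke and He [ABH19] construct special matrices and starting points for which sparse IRLS fails because of its smoothing rule. The failure found here occurs for typical measurements and the default start.

Kaushik, Romberg and Muthukumar [KRM24] derive exact asymptotics for reweighting of vectors, with fresh samples in each iteration. Describing an algorithm by a low-dimensional recursion follows the idea of state evolution [DMM09]. The shrinkage caused by many weak directions in a minimum-norm interpolant is familiar from [BLLT20]. We know of no earlier sharp threshold, or Gaussian lower bound, for the algorithm of [KM23].

### 1.3 Notation

We write $\sigma_j(M)$ and $\rho_j(M)$ for the $j$-th largest singular value and row norm, and $M_i$ for the $i$-th row. The operator, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. The matrix $P_K$ restricts to the rows in $K$, and $\operatorname{av}$ is the trace divided by the dimension. Put
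$$N=n_1n_2,\qquad w=\sqrt{n_2/n_1},\qquad \tau(M)=\|M\|_F/\sqrt{n_2},\qquad \|M\|_{(\eta)}=\max_{|K|\le\eta n_1}\|P_KM\|.$$
Throughout, $\mathcal A$ has independent standard Gaussian entries and $n_1\to\infty$.

## 2 IRLS from the Minimum-Norm Solution

### 2.1 How the Two Weights Interact

For $X=\sum_j\sigma_ju_jv_j^T$ and $\varepsilon,\delta>0$, define
$$L=I-\sum_j\Big(1-\frac\varepsilon{\sigma_j}\Big)_+u_ju_j^T,\qquad R=I-\sum_j\Big(1-\frac\varepsilon{\sigma_j}\Big)_+v_jv_j^T,$$
$$D=\operatorname{diag}(d_i),\quad d_i=\min\{1,\delta^2/\|X_i\|^2\},\qquad W(Z)=LZR+DZ.$$

**Algorithm 1** ([KM23]). Fix estimates $\tilde r,\tilde s\ge1$ and set $W_0=\mathrm{Id}$, $\varepsilon_0=\delta_0=\infty$. For $k\ge1$, compute
$$X^{(k)}=\operatorname*{arg\,min}_{\mathcal A(Z)=y}\langle Z,W_{k-1}(Z)\rangle,$$
$$\varepsilon_k=\min\{\varepsilon_{k-1},\sigma_{\tilde r+1}(X^{(k)})\},\qquad\delta_k=\min\{\delta_{k-1},\rho_{\tilde s+1}(X^{(k)})\},$$
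and form $W_k$ from $(X^{(k)},\varepsilon_k,\delta_k)$.

Informally, the obstruction is as follows. Where neither threshold is exceeded, $W$ is twice the identity. Switching off one summand entirely therefore only doubles a component. In $X^{(1)}$, a rank-one signal has size $\sqrt{m/n_1}$ relative to the bulk singular values, and $\sqrt{m/(sn_2)}$ relative to the bulk rows. If either ratio is small, doubling leaves the corresponding weight almost unchanged. That weight then acts as a permanent ridge penalty.

### 2.2 Stagnation for Every Ground Truth

**Theorem 2.1.** *Suppose $n_2\to\infty$, $\max\{m,n_2,\tilde s\}=o(n_1)$ and $\tilde r=o(n_2)$. With probability tending to one, uniformly over all $y\ne0$ and $k\ge1$,*
$$\|X^{(k)}-X^{(1)}\|_F=o(1)\|X^{(1)}\|_F,\qquad \|X^{(k)}\|\le2n_2^{-1/2}\|X^{(k)}\|_F.$$
*In particular, $\|X^{(k)}-X_\star\|_F^2\ge(1-4r/n_2)\|X_\star\|_F^2$ for every $X_\star$ of rank $r$.*

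For example, take $r=s=1$ and $n_2=\lceil\log n_1\rceil$. Convex row-norm minimization needs $O(\log n_1)$ measurements, while Algorithm 1 fails with any $m=o(n_1)$.

### 2.3 The Sharp Threshold

The function $\ell(p)=\frac{1-p^2}{p(1+p^2)}$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. Define $h$ by $h(\ell(p))=p^2\ell(p)$, and set
$$\Psi_\gamma(t)=h(t)+\sqrt\gamma\,h(t/\sqrt\gamma),\qquad \alpha_*(\gamma)=\tfrac14\max_{t\ge0}\Psi_\gamma(t)^2.$$

**Theorem 2.2.** *Fix $\kappa,\alpha_0,\gamma_0>0$ and suppose*
$$n_1^{1/2+\kappa}\le n_2\le n_1^{1-\kappa},\qquad m/n_1\to\alpha_0,\qquad sn_2/n_1\to\gamma_0.$$
*Let $X_\star$ be a deterministic rank-one matrix with $s$ non-zero rows of equal norm. Run Algorithm 1 with $\tilde r=1$ and $\tilde s=s$. There is $C=C(\kappa,\alpha_0,\gamma_0)$ such that, with probability tending to one, the following hold.*

*(a) If $\alpha_0<\alpha_*(\gamma_0)$, then $\sup_k\|X^{(k)}\|_F\le Cn_2^{-1/2}\|X_\star\|_F$.*

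*(b) If $\alpha_0>\alpha_*(\gamma_0)$, then for some $k\le C\log\log n_1$,*
$$\|X^{(k)}-X_\star\|_F\le\frac2{\log n_1}\|X_\star\|_F,$$
*and the $s$ largest rows of $X^{(k)}$ are the support of $X_\star$.*

Both theorems are proved in Appendix A.

## 3 Discussion of the Threshold

Section B.4 shows that $\max h^2=4c_0$, where $c_0=(5\sqrt5-11)/8\approx0.0225$. Hence the threshold $m_*=n_1\alpha_*(sn_2/n_1)$ satisfies
$$c_0\max\{n_1,sn_2\}\le m_*\le c_0\big(\sqrt{n_1}+\sqrt{sn_2}\big)^2,$$
with equality on the right when $n_1=sn_2$. For large $\gamma_0$, the algorithm loses to nuclear norm minimization by a factor of order $\gamma_0$. For small $\gamma_0$, it loses to row-norm minimization by a factor of order $1/\gamma_0$.

The restricted isometry property assumed in [KM23] already holds for $m\gtrsim(s+n_2)\log n_1$ [LWB18], which is polynomially below $m_*$. The obstacle is thus reaching a neighborhood of $X_\star$.

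The small constant suggests why experiments have not shown the effect. At $n_1=256$ and $n_2=s=40$, sizes used in [KM23], the asymptotic formula gives $m_*<71$. A rank-one matrix on a known support already has $79$ degrees of freedom.

## 4 Conclusion, Limitations and Future Work

**Conclusion.** With added weights, IRLS leaves the minimum-norm solution only when each structure is visible on its own. In the regime of Theorem 2.2, the transition is determined exactly.

**Limitations and future work.** Part (b) gives vanishing error and the exact support at a finite iteration. We do not prove that the later iterates converge to $X_\star$. The exact threshold for higher rank or unequal row norms is also open. Our lower bounds do not cover other initializations or other ways of combining the weights.

## Appendix A. Proofs

We state the auxiliary results here and defer their longer proofs to Appendix B.

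Let $\mathcal P$ be the orthogonal projection onto $\mathcal R=\operatorname{range}\mathcal A^*$, and put $H=X^{(1)}$. In the step from $X=X^{(k)}$ to $X^+=X^{(k+1)}$, the optimality conditions read
$$LX^+R+DX^+=2G,\qquad G\in\mathcal R,\qquad\mathcal PX^+=H.\tag{1}$$
In particular, $\tau(X^+)\ge\tau(H)$. Since $0\prec W\preceq2$, we have $\|G\|_F^2\le\langle G,X^+\rangle=\langle G,H\rangle$, so $\tau(G)\le\tau(H)$. We also use $I-L=XX^\dagger(I-L)$, where $X^\dagger$ is the pseudoinverse.

**Lemma A.1.** *Let $m=O(n_1)$, $n_2\to\infty$ and $n_2=o(n_1)$. With probability tending to one, for all $G\in\mathcal R$ and $\eta\in(0,1]$,*
$$\|G\|\le\big(1+\sqrt{m/n_1}+o(1)\big)\tau(G),\qquad\|G\|_{(\eta)}\le\varkappa(\eta)\tau(G),\tag{2}$$
*where $\varkappa(\eta)=\sqrt{m/n_1}+3\sqrt{\eta\log(e/\eta)}+o(1)$. Moreover, for all diagonal $D$ and all $R$ of norm at most one,*
$$\tau\big(\mathcal P(DGR)-\operatorname{av}(D)\operatorname{av}(R)\,G\big)\le C(w+n_2^{-1/2})\,\tau(G).\tag{3}$$
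*If $R=I$, the term $w$ can be omitted.*

Many singular values and rows may exceed their thresholds slightly, because $\varepsilon_k$ and $\delta_k$ are running minima. The next two lemmas control this excess.

**Lemma A.2.** *Assume (3) and $\tau(H)=1+o(1)$. Suppose an iterate satisfies $\|X\|=O(1)$, $\sigma_2(X)\le1+10^{-4}$ and $\min\{\varepsilon,\delta/w\}\ge1-o(1)$. Then $\tau(X-H)$, $\operatorname{av}(I-R)$ and $\operatorname{av}(I-D)$ are $o(1)$, uniformly in $k$.*

**Lemma A.3.** *If $L,R$ are symmetric with spectra in $[1-\beta,1]$, where $0\le\beta\le1$, then $\|LMR+M\|\ge2(1-\beta/2)^2\|M\|$.*

*Proof.* Write $L=(1-\beta/2)I+L'$ and $R=(1-\beta/2)I+R'$, with $\|L'\|,\|R'\|\le\beta/2$. The triangle inequality gives the factor $1+(1-\beta/2)^2-\beta(1-\beta/2)-\beta^2/4=2(1-\beta/2)^2$. ∎

### A.1 Proof of Theorem 2.1

Scale so that $\tau(H)=1$, and put $\zeta=10^{-4}$. We show by induction that
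$$\|X^{(j)}\|\le1+\zeta,\qquad\|X^{(j)}\|_{(\eta)}\le3\varkappa(\eta)\quad\text{for all }\eta.\tag{4}$$
For $j=1$ this is (2). Assume (4) for $j\le k$. Since $\|X^{(j)}\|_F^2\ge n_2$,
$$n_2\le\tilde r\|X^{(j)}\|^2+n_2\sigma_{\tilde r+1}(X^{(j)})^2,\qquad n_2\le n_2\|X^{(j)}\|_{(\tilde s/n_1)}^2+n_1\rho_{\tilde s+1}(X^{(j)})^2.$$
Hence $\min\{\varepsilon_k,\delta_k/w\}\ge1-o(1)$, and Lemma A.2 applies. Also $\|I-L\|,\|I-R\|\le\beta$, where $\beta=\zeta/(1+\zeta)+o(1)\le2\zeta$.

Rewrite (1) as
$$(I+D)X^+=2G+(I-L)X^+R+X^+(I-R).\tag{5}$$
This gives $\|X^+\|\le3$. The middle term equals $XM$ with $\|M\|\le7\zeta$. Taking $\|\cdot\|_{(\eta)}$ yields $(1-2\zeta)\|X^+\|_{(\eta)}\le(2+21\zeta)\varkappa(\eta)$, which proves the second part of (4).

With $\eta^2=\operatorname{av}(I-D)=o(1)$, Markov's inequality gives
$$\|(I-D)X^+\|\le\|X^+\|_{(\eta)}+\eta\|X^+\|=o(1).\tag{6}$$
Thus $\|LX^+R+X^+\|\le2+o(1)$. By Lemma A.3, $\|X^+\|\le(1-\beta/2)^{-2}+o(1)\le1+\zeta$, which closes the induction.

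The two displayed claims of the theorem follow from Lemma A.2 and (4). The last claim follows from $|\langle X,X_\star\rangle|\le\sqrt r\,\|X\|\|X_\star\|_F$. ∎

### A.2 Reduction to Three Variables

From now on, assume the hypotheses of Theorem 2.2. Put
$$\alpha=m/n_1,\qquad\gamma=sw^2,\qquad\mu=m/N,\qquad\nu=n_1^{-\kappa/2}.$$
After scaling and changing row signs, $X_\star=\sigma_\star u_\star v_\star^T$, where $u_\star=\mathbf 1_S/\sqrt s$, $\|v_\star\|=1$ and $\mu\sigma_\star=\sqrt\alpha$. Thus $\sigma_\star\asymp n_2$. Set $\pi=v_\star v_\star^T$ and $H'=H(I-\pi)$.

We need a norm that sees individual rows and in which $\mathcal P$ is bounded. Define
$$\|M\|_\sharp=\max\{\|M\|,\rho_1(M)/w\},\qquad\|M\|_\diamond=\|M\|_\sharp+\sup_{D,R}\|\mathcal P(DMR)\|_\sharp,$$
with $D,R$ as in (3). The map $M\mapsto DMR$ increases neither norm. We also use $\|\cdot\|_\sharp$ for vectors in $\mathbb R^{n_1}$.

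**Lemma A.4.** *With probability tending to one, the following hold.*

1. *For $G\in\mathcal R$, $\|G\|_\diamond\le C\|G\|_\sharp$, so $\mathcal P$ is bounded in $\|\cdot\|_\diamond$. For diagonal $D$, $\|\mathcal P(DG)-\operatorname{av}(D)G\|_\diamond\le C\nu\|D\|\|G\|$.*
2. *If $M$ has bounded rank, then $\|\mathcal PM\|_\diamond\le C\nu\|M\|$ and $\|M\|_\diamond\le C\|M\|_\sharp$.*
3. *If $M=P_SM$ has rank at most two, then $\langle M,\mathcal PM\rangle\ge\frac\mu2\|M\|_F^2$ and $\|\mathcal PM-\mu M\|_\sharp\le C\mu\|M\|$.*
4. *There is $J=P_{S^c}J$ with $J^TJ=I$ such that $z=Jv_\star$ and $J'=J(I-\pi)$ satisfy*
$$\|Hv_\star-\sqrt\alpha u_\star-z\|_\sharp+\|H'-J'\|+\frac{\|z\|_\infty}w+\max_i\Big|\frac{\|H'_i\|}w-1\Big|\le C\nu.$$
*Also, $\|P_{S^c}H\|_{(\eta)}\le3\sqrt{\eta\log(e/\eta)}+o(1)$.*

The rest of Appendix A is deterministic on the events of Lemmas A.1 and A.4.

For $x\in(0,\infty)^3$, let
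$$\sigma=\sqrt{x_1^2+x_2^2},\qquad p=1/\sigma,\qquad q=\frac\gamma{x_1^2+x_3^2},\qquad \mathsf u=p\,(x_1,x_2,0)^T.$$
With $g=(\sqrt\alpha,1,\sqrt\gamma)^T$, consider the recursion
$$x^{(1)}=g,\qquad x^+=2\mathsf W(x)^{-1}g,\qquad\mathsf W(x)=\operatorname{diag}(p+q,\,p+1,\,1+q)-(p-p^2)\mathsf u\mathsf u^T.\tag{7}$$
Equivalently, $x^+=x-\mathsf W(x)^{-1}\nabla\Phi(x)$, where
$$\Phi(x)=\tfrac12\log(x_1^2+x_2^2)+\tfrac\gamma2\log(x_1^2+x_3^2)+\tfrac12(x_2^2+x_3^2)-2\langle g,x\rangle.$$

**Lemma A.5.** *Along (7), the quantities $x_1$, $x_3$ and $\sigma$ are non-decreasing.*

*(a) If $\alpha<\alpha_*(\gamma)$, then $x^{(k)}$ converges to a fixed point $\bar x$ with $0\prec\nabla^2\Phi(\bar x)\preceq\mathsf W(\bar x)$.*

*(b) If $\alpha>\alpha_*(\gamma)$, then $\sigma^{(k)}\to\infty$, $x_2^{(k)}\le C^k$, and $c\,\sigma^{(k)}\sigma^{(k-1)}\le\sigma^{(k+1)}\le C(\sigma^{(k)})^2$.*

By continuity, these statements are uniform for $(\alpha,\gamma)$ near a non-critical $(\alpha_0,\gamma_0)$. The matrix represented by $x$, and the corresponding error, are
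$$X(x)=(x_1u_\star+x_2z)v_\star^T+(x_3\gamma^{-1/2}P_S+P_{S^c})H',$$
$$e_k(x)=\|X^{(k)}-X(x)\|_\diamond+|\varepsilon_k-1|+|\delta_k/w-1|+\nu.$$
Lemma A.4 gives $e_1(g)=O(\nu)$. The weights represented by $x$ are
$$\bar L=I-(1-p)\bar u\bar u^T,\qquad\bar R=I-(1-p)\pi,\qquad\bar D=qP_S+P_{S^c},$$
where $\bar u=p(x_1u_\star+x_2z)$.

For an actual iterate with leading singular vectors $u,v$, write $L=L_0-L_b$ and $R=R_0-R_b$. Here $L_b,R_b$ collect the terms with $j\ge2$. With $B=X(I-vv^T)$, we have
$$L_b=BX^\dagger L_b,\qquad\text{hence}\qquad\|L_bM\|_\diamond\le\varepsilon^{-1}\|B\|_\diamond\|L_b\|\|M\|.\tag{8}$$

**Lemma A.6.** *Let $x$ be a point of the sequence (7), or its finite limit. If $e_k(x)\le c\sigma^{-C}$, then $e_{k+1}(x^+)\le C\sigma^Ce_k(x)$.*

### A.3 Proof of Theorem 2.2(a)

Fix a small $\zeta>0$. The constants $C$ below do not depend on it. Choose a fixed $k_0$ with $|x^{(k_0)}-\bar x|\le\zeta^2$. Lemma A.6 gives $e_k(x^{(k)})=o(1)$ for $k\le k_0$.

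Suppose $e_k(\bar x)\le\zeta$ for $k_0\le k\le k_1$. Then $e_{k_1+1}(\bar x)\le C\zeta$ by Lemma A.6. We improve this to $C\zeta^2+o(1)<\zeta$. All $o(1)$ terms below are uniform in $k$ and $k_1$.

**Step 1: row weights outside $S$.** All iterates so far have $\|X\|_\sharp\le C$ and $\|X\|_F^2\ge(1-o(1))n_2$. The leading singular value and the $s$ largest rows contribute $O(1)$ to $\|X\|_F^2$. Together with $\varepsilon\le\varepsilon_1$ and $\delta\le\delta_1$, this shows that $\varepsilon$ and $\delta/w$ are $1+o(1)$.

Lemma A.2 therefore applies. It shows that
$$2(X^+-G)=(I-L)X^+R+X^+(I-R)+(I-D)X^+$$
has Frobenius norm $o(\sqrt{n_2})$. Applying $\mathcal P$ and (2) gives $\|G-H\|=o(1)$.

For $Y=P_{S^c}X$, equation (1) reads
$$Y^+(I+R)=2P_{S^c}G+YM+(I-D)Y^+,\qquad M=X^\dagger(I-L)X^+R.$$
Here $\|M\|\le p(1-p)+C\zeta\le1/3$ and $\|(I-D)P_{S^c}\|\le C\zeta$. Induction from $k_0$ gives $\|Y^+\|_{(\eta)}\le C\sqrt{\eta\log(e/\eta)}+o(1)$. As in (6), $\|(I-D)Y^+\|=o(1)$. Hence, in operator norm,
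$$LX^+R+(P_SD+P_{S^c})X^+=2(\sqrt\alpha u_\star+z)v_\star^T+2J'+o(1).\tag{9}$$

**Step 2: the leading singular vectors.** Split matrices into $2\times2$ blocks, using $\Pi=P_S+zz^T$ on $\mathbb R^{n_1}$ and $\pi$ on $\mathbb R^{n_2}$. The main term on the right of (9) is block diagonal. Let $\Omega$ be the operator norm of the off-diagonal part of $X$.

By Wedin's theorem, $u^\perp=(I-\Pi)u$ and $v^\perp=(I-\pi)v$ are $O(\Omega)$. So is $\Pi B$. By (8) and $R_bv=0$, the off-diagonal blocks of $L_b$ and $R_b$ are $O(\zeta\Omega)$.

In this step, $p,\sigma$ and barred quantities refer to $\bar x$, and $\doteq$ allows errors $O(\zeta(\Omega+\Omega^+))+o(1)$. Choose signs so that $v$ is near $v_\star$, and regard $X_{21}$ as a vector. The singular vector equations give
$$X_{21}+J'v^\perp\doteq\sigma u^\perp,\qquad X_{12}^T\bar u+J'^Tu^\perp\doteq\sigma v^\perp.$$
For $\omega=u^\perp+J'v^\perp$, it follows that
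$$(\sigma-1)J'^T\omega\doteq J'^TX_{21}+X_{12}^T\bar u,\qquad\sigma(I-J'J'^T)\omega\doteq(I-J'J'^T)X_{21}.$$
The same holds for $X^+$. The off-diagonal blocks of (9) are
$$(1+p)X^+_{21}\doteq(1-p)\omega,\qquad(\bar L+\bar D)X^+_{12}\doteq(1-p)\bar u\,\omega^TJ'.$$
Thus $\omega\mapsto\omega^+$ multiplies the components in $\operatorname{range}J'$ and its orthogonal complement by
$$\frac p{1+p}+p\,\bar u^T(\bar L+\bar D)^{-1}\bar u\qquad\text{and}\qquad\frac{p(1-p)}{1+p},$$
respectively.

The second factor is below one. For the first, note that $\langle\bar u,z\rangle=2p/(1+p^2)$ at a fixed point. Therefore
$$\bar u^T(I+\bar D)^{-1}\bar u\le1-\tfrac12\langle\bar u,z\rangle^2=\frac{1+p^4}{(1+p^2)^2}<\frac1{1+p^2}.$$
The Sherman–Morrison formula gives $\bar u^T(\bar L+\bar D)^{-1}\bar u<1/(p+p^2)$, so the first factor is also below one.

We also have $\Omega^+\le C\|\omega\|+C\zeta\Omega+o(1)$. Consequently $\|\omega\|+\sqrt\zeta\,\Omega$ contracts by a fixed factor, up to $o(1)$. It is $o(1)$ at $k_0$, so $\Omega=o(1)$ throughout.

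**Step 3: the other singular values.** Put $\beta=1-\varepsilon/\sigma_2(X)$. The lower right block of (9) is now $L_{22}X_{22}^+R_{22}+X_{22}^+=2J'+o(1)$. Since $\sigma_2(X^+)\le\|X_{22}^+\|+o(1)$, Lemma A.3 gives
$$\beta^+\le\beta-\beta^2/4+o(1).\tag{10}$$
The map $\beta\mapsto\beta-\beta^2/4$ is increasing on $[0,1]$, and $\beta=o(1)$ at $k_0$. Hence $\beta=o(1)$ throughout, and so $\|L_b\|,\|R_b\|=o(1)$.

**Step 4: the dual variable.** By (5), (8) and Step 3, $X^+-2(I+D)^{-1}G$ is a bounded matrix of rank at most two, plus $o(1)$ in $\|\cdot\|_\diamond$. Apply $\mathcal P$, parts 1 and 2 of Lemma A.4, and $\operatorname{av}(I-D)=o(1)$. This gives $\|G-H\|_\diamond=o(1)$.

Let $\xi=Xv_\star$. From here on, put $p=1/\|\xi\|$ and $\chi=p^2\langle\xi,\xi^+\rangle=1+O(\zeta)$. Step 2 gives $v=v_\star+o(1)$ and $u^TX^+(I-\pi)=o(1)$. So (1) becomes
$$(I+D)X^+(I-\pi)=2H'+o(1),\qquad(pI+D)\xi^+=2(\sqrt\alpha u_\star+z)+(p-p^2)\chi\xi+o(1),\tag{11}$$
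in $\|\cdot\|_\diamond$ and $\|\cdot\|_\sharp$, respectively.

**Step 5: individual rows outside $S$.** For $i\notin S$, (11) gives $|\xi_i^+|\le|\xi_i|/2+o(w)$. Hence $\xi_i=o(w)$ throughout, and $\|X_i^+\|/w=2/(1+d_i)+o(1)$. Thus $1-d_i$ also obeys (10), and $d_i=1-o(1)$ uniformly in $i\notin S$.

**Step 6: the rows in $S$.** For $i\in S$, put $a_i=\sqrt s\,\xi_i$ and $c_i=\sqrt s\,\|X_i(I-\pi)\|$. Put $b=\langle z,\xi\rangle$, and let $\langle\cdot\rangle_S$ denote the mean over $S$. Up to $o(1)$ in the maximum norm, (11) says
$$(p+d_i)a_i^+=2\sqrt\alpha+(p-p^2)\chi a_i,\qquad(p+1)b^+=2+(p-p^2)\chi b,\qquad(1+d_i)c_i^+=2\sqrt\gamma,$$
where
$$d_i=\frac\gamma{a_i^2+c_i^2},\qquad p^{-2}=\langle a^2\rangle_S+b^2,\qquad\chi=p^2(\langle aa^+\rangle_S+bb^+).$$
The resulting scalar linear equation for $\chi$ has coefficient at least $p$. So these equations define a smooth map, whose first two derivatives in the maximum norm are bounded independently of $s$. On constant $(a_i,c_i)$, the map is (7).

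At $\bar x$, its derivative splits into two parts.

- On constant perturbations it is $I-\mathsf W^{-1}\nabla^2\Phi$. Its spectrum lies in $[0,1)$ by Lemma A.5.
- Mean-zero perturbations leave $p$ and $\chi$ unchanged to first order. The derivative acts on each pair $(a_i,c_i)$ by $I-\operatorname{diag}(p+q,1+q)^{-1}\mathsf H$, where
$$\mathsf H=\operatorname{diag}(p^2+q,1+q)-2q\,\frac{(\bar x_1,\bar x_3)^T(\bar x_1,\bar x_3)}{\bar x_1^2+\bar x_3^2}.$$
The matrix $\mathsf H$ dominates the $\{1,3\}$ principal submatrix of $\nabla^2\Phi(\bar x)$ and is dominated by $\operatorname{diag}(p+q,1+q)$. So this spectrum also lies in $[0,1)$.

Choose norms on $\mathbb R^3$ and $\mathbb R^2$ in which these two matrices contract. Take the maximum of the norm of the mean and the norms of the individual deviations from it. For small $\zeta$, the map contracts in this norm on the $C\zeta$-neighborhood of $\bar x$. The distance to $\bar x$ therefore remains at most $C\zeta^2+o(1)$.

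Together with (11) and Steps 1, 2 and 5, this gives $e_{k_1+1}(\bar x)\le C\zeta^2+o(1)<\zeta$. By induction, $\|X^{(k)}\|\le C$ for all $k$. Since $\|X_\star\|_F\asymp n_2$, part (a) follows. ∎

### A.4 Proof of Theorem 2.2(b)

Call a quantity *negligible* if it is $O(n_1^{-c})$ for some $c>0$, and *tame* if it is $O(\log^Cn_1)$. We write $\approx$ for a negligible difference. It is measured in $\|\cdot\|_\diamond$ for matrices, in $\|\cdot\|_\sharp$ on $\mathbb R^{n_1}$, and in the Euclidean norm on $\mathbb R^{n_2}$.

Call an iterate *aligned with amplitude $t>0$* if $1/t$ is negligible, $\theta=1-t/\sigma_\star\ge1/\log n_1$, and
$$X\approx(ta+b)\tilde v^T+\theta(I+P_S)H',\qquad\varepsilon\approx\delta/w\approx\theta.\tag{12}$$
Here we require $a=P_Sa\approx u_\star$ and $\tilde v\approx v_\star$. We also require $b=P_{S^c}b$, with $\|b\|$ tame and $\|b\|_\infty/w$ negligible.

**Reaching an aligned iterate.** Fix a small $\kappa'>0$, and let $k$ be the first index with $\sigma^{(k)}\ge n_1^{\kappa'}$. By Lemma A.5(b), $\log(c\sigma^{(j)})$ eventually grows at least like a Fibonacci sequence. Hence $k=O(\log\log n_1)$, $x_2^{(k)}$ is tame, and $\prod_{j\le k}C(\sigma^{(j)})^C\le n_1^{C'\kappa'}$.

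For small $\kappa'$, Lemma A.6 shows that $e_k(x^{(k)})$ is negligible. Also $x_3^{(k)}\approx2\sqrt\gamma$, since $\sigma^{(k-1)}\ge cn_1^{\kappa'/2}$. So $X^{(k)}$ is aligned with amplitude $x_1^{(k)}$.

**The weights at an aligned iterate.** Wedin's theorem gives $v=\tilde v/\|\tilde v\|+O(1/t)$. It follows that $\|B\|_\diamond=O(1)$ and $Xv\approx(ta+b)\langle\tilde v,v\rangle$. Put $p=\varepsilon/\|X\|$ and $\check u=P_{S^c}u/p$. Then $pt\approx\theta$ and $u\approx u_\star$. Moreover, $\|\check u\|$ is tame and $\|\check u\|_\infty/w$ is negligible.

Interlacing gives $\sigma_2(X)\approx\theta$, and $\|X_i\|/w\approx\theta$ for $i\notin S$. These two facts use only the representation of $X$ in (12). Consequently,
$$L=(I-L_b)L_0,\qquad R=R_0(I-R_b),\qquad D=(I+E)(\gamma p^2P_S+P_{S^c}),$$
where $E$ is diagonal. Multiplication by $L_b$, $R_b$ or $E$ has negligible norm in $\|\cdot\|_\diamond$; for $L_b$, use (8).

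**Solving for the next iterate.** Let $\hat u=P_Su/\|P_Su\|$ and decompose
$$P_SX^+=t'\hat uv^T+M_1+M_2,\qquad t'=\hat u^TX^+v,\qquad M_2=(P_S-\hat u\hat u^T)X^+(I-vv^T).$$
Thus $M_1=a_1v^T+\hat ua_2^T$, with $a_1\perp\hat u$ and $a_2\perp v$. Let $\mathcal T$ be the orthogonal projection onto matrices of this form supported on $S$. All three projections in the decomposition are bounded in both norms. Put
$$N_1=p^2t'\hat uv^T+pM_1+M_2,\qquad N_2=P_{S^c}X^+,\qquad\lambda=(1+\gamma)p^2,\qquad\theta'=1-t'/\sigma_\star.$$

Let $\simeq$ allow a negligible multiple of $Q=1+\|G\|_\diamond+\mu|t'|+\|N_1\|_\diamond+\|N_2\|_\diamond$. Using $p\,\hat u^TX^+R_0=\hat u^TN_1$, the restrictions of (1) to $S$ and $S^c$ become
$$\lambda t'\hat uv^T+pM_1+M_2\simeq2P_SG,\qquad N_2(I+R_0)\simeq2P_{S^c}G+\check u\,\hat u^TN_1.\tag{13}$$
So $\|N_1\|_\diamond+\|N_2\|_\diamond$ is at most a tame multiple of $\|G\|_\diamond$, plus a negligible multiple of $Q$. Also, up to $\simeq$, the difference $M_2+N_2-(I+P_S)G$ has bounded rank and norm at most a tame multiple of $Q$.

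Lemma A.4 now gives $\mathcal P(M_2+N_2)\simeq G$ and $\mathcal P(t'\hat uv^T)\simeq(1-\theta')H$. The constraint $\mathcal PX^+=H$ therefore reads
$$G\simeq\theta'H-\mathcal PM_1.$$
Since $\mathcal TH\approx0$, equation (13) implies $pM_1+2\mathcal T\mathcal PM_1\simeq0$. Pair this with $M_1$. The first bound in part 3 of Lemma A.4 gives $(p+\mu)\|M_1\|_F\simeq0$. The second bound then gives $(p+2\mu)M_1\simeq0$ and $\mathcal PM_1\simeq0$. Hence
$$G\simeq\theta'H,\qquad\lambda t'\simeq2\sqrt\alpha\,\theta'=2\sqrt\alpha-2\mu t'.$$

These relations show that $Q$ is tame, so $\simeq$ implies $\approx$. In particular, $(\lambda+2\mu)t'\approx2\sqrt\alpha$ and $\theta'\approx\lambda/(\lambda+2\mu)$. Substituting into (13),
$$X^+\approx t'\hat uv^T+M_1+b'v^T+\theta'(I+P_S)H',\qquad b'=2\theta'z+p^2t'\check u.\tag{14}$$
The vector $b'$ satisfies the conditions imposed on $b$, since $p^2t'=O(1)$.

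**Conclusion.** By (14) and $\mu M_1\approx0$, the matrix $(X^+-(1-\theta')X_\star)/\sigma_\star$ is negligible in both $\|\cdot\|_F$ and $\|\cdot\|_\sharp$. If $\theta'<1/\log n_1$, both claims of (b) follow.

Otherwise $\mu\le Cp^2\log n_1$. This gives $t\le C\sqrt{n_2\log n_1}$, so $\theta\approx1\ge\theta'$. It also gives $p^2t'\ge c/\log n_1$. Since $pa_1\approx0$ and $pa_2\approx0$,
$$t'\hat uv^T+M_1+b'v^T\approx(t'\hat u+a_1+b')(v+a_2/t')^T.$$
Thus $X^+$ has the form (12), and its updated thresholds satisfy $\varepsilon^+\approx\delta^+/w\approx\theta'$. It is aligned with amplitude $t'\ge ct^2/\log n_1$.

Amplitudes start at a positive power of $n_1$ and cannot exceed $\sigma_\star$. So this second case occurs only a bounded number of times, and part (b) follows. ∎

## Appendix B. Technical Addendum

The standard Gaussian tools used below can be found in [Ver18].

### B.1 Proof of Lemma A.1

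With probability tending to one, $\mathcal A\mathcal A^*=N(I+O(\sqrt{m/N}))$. By the Sudakov–Fernique inequality,
$$\mathbb E\sup_{\|\lambda\|=1}\|P_K\mathcal A^*\lambda\|\le\sqrt m+\sqrt{|K|}+\sqrt{n_2}.$$
Apply Gaussian concentration with deviation $\big(2\log(n_1^2\binom{n_1}{|K|})\big)^{1/2}$. A union bound over $K$ gives (2).

For unit vectors $\lambda,\lambda'$, the quantity $\langle\mathcal A^*\lambda',D(\mathcal A^*\lambda)R\rangle$ is a Gaussian quadratic form with mean $N\langle\lambda,\lambda'\rangle\operatorname{av}(D)\operatorname{av}(R)$. Its matrix has operator norm at most $1$ and Frobenius norm at most $\sqrt N$.

The centered form is multilinear in $(\lambda,\lambda',D,R)$, so it suffices to bound it on $1/8$-nets. Their product has $e^{O(d)}$ points, where $d=m+n_1+n_2^2$, or $d=m+n_1$ when $R=I$. The Hanson–Wright inequality bounds the supremum by $C\sqrt{Nd}$. This gives (3). ∎

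### B.2 Proof of Lemma A.2

Let $f_a(t)=t^2/2$ for $0\le t\le a$, and $f_a(t)=\frac{a^2}2\log(et^2/a^2)$ for $t>a$. The descent theorem of [KM23, Section 2.3] states that, for any $\mathcal A$,
$$\sum_jf_{\varepsilon_k}(\sigma_j(X^{(k)}))+\sum_if_{\delta_k}(\|X_i^{(k)}\|)$$
is non-increasing in $k$. This sum is therefore at most $\|H\|_F^2$. For $t>a$,
$$\frac{t^2}2-f_a(t)=(t-a)^2-\int_a^t\frac{(r-a)^2}r\,dr\le(t-a)^2-\frac{(t-a)^3}{3t}.\tag{15}$$

Put $T=\operatorname{diag}(t_i)$ with $t_i=(1-\delta/\|X_i\|)_+$, and define
$$E_1=XR_b,\qquad E_2=TX,\qquad\Delta=X-H,\qquad\Delta'=\Delta-E_1-E_2.$$
Note that $\Delta\perp H$ and $\|R_b\|\le2\cdot10^{-4}$. Set $d=\tau(\Delta')$ and
$$\Sigma=\frac{\varepsilon\|E_1\|_*+\delta\sum_i\|(E_2)_i\|}{n_2},\qquad\Gamma=\Sigma-\frac{\langle E_1+E_2,H\rangle}{n_2},\qquad V=\frac1{n_2}\sum_it_i^3\|X_i\|^2.$$

By (3), $\langle H,D'HR'\rangle=n_2(\operatorname{av}(D')\operatorname{av}(R')+o(1))$ for all diagonal $D'$ and all $R'$ of norm at most one. Choosing sign matrices shows that $\sum_j|\sigma_j(H)^2-1|$ and $\sum_i|\|H_i\|^2-w^2|$ are $o(n_2)$. So $H$ is within $o(\sqrt{n_2})$ in Frobenius norm of a matrix of norm at most $\varepsilon$. It is equally close to one whose rows have norm at most $\delta$. Hence $\Gamma\ge-o(1)$. The definitions and $\Delta\perp H$ also give
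$$\operatorname{av}(R_b)+\operatorname{av}(T)-o(1)\le\Sigma\le d+\Gamma+o(1).\tag{16}$$

Descent and (15) imply
$$\tau(\Delta)^2\le\tau(E_1)^2+\tau(E_2)^2-V/3+o(1),$$
where the leading singular value is absorbed in $o(1)$. Moreover, $\langle\Delta,E_1+E_2\rangle=\|E_1\|_F^2+\|E_2\|_F^2+n_2\Gamma$. Expanding $d^2$ yields
$$d^2+2\Gamma+\frac V3\le\frac2{n_2}\sum_it_i\|X_iR_b^{1/2}\|^2+o(1).$$

Rows with $t_i\ge0.1$ contribute at most $V/6$ to the right side. For the other rows, use $(H+\Delta')_i=X_i((1-t_i)I-R_b)$. Their contribution is at most
$$\tfrac52\,\tau\big(T^{1/2}(H+\Delta')R_b^{1/2}\big)^2\le3\operatorname{av}(T)\operatorname{av}(R_b)+15\|R_b\|d^2+o(1).$$
Therefore
$$0.99\,d^2+2\Gamma+V/6\le3\operatorname{av}(T)\operatorname{av}(R_b)+o(1).\tag{17}$$

The right side is below $10^{-3}$, so $(d+\Gamma)^2\le d^2+\Gamma+o(1)$. Now (16) and (17) give $0.99\,\Sigma^2\le\frac34\Sigma^2+o(1)$. Thus $\Sigma$, $\operatorname{av}(T)$, $\operatorname{av}(R_b)$, $d$ and $V$ are all $o(1)$.

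Finally, $\tau(E_1)^2\le C\operatorname{av}(R_b)$, and $\tau(E_2)^2\le CV^{2/3}$ by Hölder's inequality. So $\tau(\Delta)=o(1)$. The other claims follow from $I-D\preceq2T$ and $\operatorname{tr}(I-R)\le1+\operatorname{tr}R_b$. ∎

### B.3 Proof of Lemma A.4

The assumptions give $w\le\nu$, $n_2^{-1/2}\le\nu w$ and $s\le n_2$ for large $n_1$.

*Part 1.* By (2), $\|Y\|_\sharp\le C\tau(Y)/w$ for $Y\in\mathcal R$. Apply this to the error term in (3), first for general $R$ and then for $R=I$.

*Part 2.* By (2), $\|\mathcal PM\|_F^2=\langle\mathcal PM,M\rangle\le C\tau(\mathcal PM)\|M\|_*$. Hence $\|\mathcal PM\|\le C\|M\|_*/n_2$. Both claims follow from $1/(n_2w)\le\nu$.

*Part 3.* Consider matrices of rank at most three supported on a set $S\cup\{i\}$. The covering argument of [CP11] and a union bound over $i$ show that $\mathcal A/\sqrt m$ has isometry constant $O(\sqrt{(s+n_2+\log n_1)/m})=O(w)$ on them. Thus $\langle M,\mathcal PM\rangle=\mu(1+O(w))\|M\|_F^2$ for these matrices. Polarizing against matrices supported on row $i$ gives the row bound. The operator norm bound was obtained in part 2.

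*Part 4.* By rotation invariance, $H=\mu'X_\star+\sigma_\star\sqrt{\mu'(1-\mu')}\,U$. Here $\mu'\sim\mathrm{Beta}(m/2,(N-m)/2)$, and $U$ is uniform on the Frobenius unit sphere of $X_\star^\perp$. Hence, for a standard Gaussian matrix $Z$,
$$H=(\sqrt\alpha+O(\nu))u_\star v_\star^T+(1+O(\nu))Z/\sqrt{n_1},$$
where both error terms are scalars. With probability tending to one:

- all rows of $Z$ have norm $\sqrt{n_2}(1+O(\nu))$;
- $\|Zv_\star\|_\infty\le2\sqrt{\log n_1}$ and $\|P_SZ\|\le3\sqrt{n_2}$;
- all singular values of $P_{S^c}Z$ are $\sqrt{n_1}(1+O(\nu))$.

Take $J$ to be the polar factor of $P_{S^c}Z$. The bound on $\|\cdot\|_{(\eta)}$ follows as in Section B.1 with $m=1$. ∎

### B.4 Proof of Lemma A.5

**The shape of $\Psi_\gamma$.** At $t=\ell(p)$, with $\vartheta=p^2$, differentiation gives
$$h'(t)=\vartheta j(\vartheta),\qquad t^2h'(t)=\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^2j(\vartheta),\qquad j(\vartheta)=\frac{\vartheta^2+4\vartheta-1}{1+4\vartheta-\vartheta^2}.$$
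The function $j$ is increasing and vanishes at $\sqrt5-2$. This gives $\max h^2=(5\sqrt5-11)/2$.

Where $j<0$, we have $h'\ge-\vartheta(1-4\vartheta)\ge-1/16$. For $\vartheta\ge1/3$, we have $h'\ge1/15$. So $\Psi_\gamma'>0$ as long as one of the arguments $t$, $t/\sqrt\gamma$ corresponds to $\vartheta\ge1/3$.

For $\vartheta\le1/3$, the quantity $t^2h'(t)$ is strictly increasing in $\vartheta$. This is immediate where $j\le0$. Where $j>0$, its logarithmic derivative is at least $-4.5+9-4>0$. Hence $t^2\Psi_\gamma'(t)$ is strictly decreasing in the remaining range of $t$. Since $\Psi_\gamma$ vanishes at $0$ and $\infty$, it has a unique maximizer, and $\Psi_\gamma'>0$ before it.

**Fixed points.** The equations $\partial_2\Phi=\partial_3\Phi=0$ say $x_2=2/(1+p^2)$ and $x_3=2\sqrt\gamma/(1+q)$. They define a curve on which $x_1=\ell(p)=\sqrt\gamma\,\ell(\sqrt q)$. Along this curve, $\partial_1\Phi=\Psi_\gamma(x_1)-2\sqrt\alpha$. So there is no fixed point if $\alpha>\alpha_*$.

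If $\alpha<\alpha_*$, let $\bar x$ correspond to the first root. The $\{2,3\}$ block of $\nabla^2\Phi(\bar x)$ is diagonal, with entries at least $1-p^2$ and $1-q$. Its Schur complement is $\Psi_\gamma'(\bar x_1)>0$. So the Hessian is positive definite. Direct differentiation gives $\nabla^2\Phi\preceq\operatorname{diag}(p^2+q,1+p^2,1+q)\preceq\mathsf W$.

**Monotonicity.** Write $\mathbf x=(x_1,x_2)$, $\mathbf g=(\sqrt\alpha,1)$, and
$$\Lambda=\operatorname{diag}(p^2+q,\,p^2+1),\qquad\hat{\mathbf x}=2\Lambda^{-1}\mathbf g,\qquad\varrho=\frac{2\langle\mathbf g,\mathbf x\rangle}{\langle\mathbf x,\Lambda\mathbf x\rangle}.$$
The upper block of $\mathsf W$ is $\Lambda$ plus $p-p^2$ times the projection onto $\mathbf x^\perp$. By Sherman–Morrison, $\mathbf x^+$ is a convex combination of $\hat{\mathbf x}$ and $\varrho\mathbf x$. We claim that at every step
$$\varrho\ge1,\qquad\hat x_1/x_1\ge\hat x_2/x_2,\qquad x_3^+\ge x_3.\tag{18}$$
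This holds at $g$, since $p,q\le1$.

Assume (18). The number $\varrho$ is the mean of the ratios $\hat x_i/x_i$ with weights $\Lambda_{ii}x_i^2$. The weights $x_i^2$ put more mass on the larger ratio, so $\langle\hat{\mathbf x},\mathbf x\rangle\ge\varrho\sigma^2$. Therefore
$$x_1\le x_1^+\le\hat x_1,\qquad\sigma\le\varrho\sigma\le\sigma^+\le|\hat{\mathbf x}|.\tag{19}$$
So $p$ and $q$ do not increase, which propagates the third claim of (18). The first follows from $2\langle\mathbf g,\mathbf x^+\rangle\ge\langle\mathbf x^+,\Lambda\mathbf x^+\rangle\ge\langle\mathbf x^+,\Lambda^+\mathbf x^+\rangle$. For the second, note that
$$\frac{x_1^+}{x_2^+}\le\frac{\hat x_1}{\hat x_2}=\sqrt\alpha\,\frac{1+p^2}{q+p^2},$$
and the right side grows as $p$ and $q$ decrease.

If $\bar x$ exists, then $g\le\bar x$ componentwise. By (19) and induction, $x_1$, $x_3$ and $\sigma$ never exceed their values at $\bar x$. The sequence then converges to a fixed point, which must be $\bar x$. If there is no fixed point, then $\sigma\to\infty$.

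**Growth.** Since $\mathsf W\succeq p^2I$, we have $\sigma^+\le C\sigma^2$. Next, $\langle\mathbf x,\Lambda\mathbf x\rangle=1+qx_1^2+x_2^2$, with $qx_1^2\le\gamma$. So (18) and (19) give
$$x_2^2\le C\sigma,\qquad\sigma^+\ge c\sigma^2/(1+x_2^2).$$
The second equation of (7) gives $x_2^+\le2+x_2\sigma^+/\sigma^2$. Hence $x_2^+\le2+Cx_2$ and $1+(x_2^+)^2\le C\sigma^+/\sigma$. Inserting the latter bound at the next step gives $\sigma^{++}\ge c\sigma^+\sigma$. ∎

### B.5 Proof of Lemma A.6

Write $e=e_k(x)$, and allow implicit constants of size $C\sigma^C$. We have $\sigma\ge\sqrt{1+\alpha}$, $q\le\gamma/(\alpha+\gamma)$ and $x_3\le2\sqrt\gamma$.

By Lemma A.4, $X$ is within $O(e)$ in operator norm of $\sigma\bar uv_\star^T+J'$, whose singular values are $\sigma,1,\dots,1$. Wedin's theorem gives $v=v_\star+O(e)$. Then $u=Xv/\|X\|$ gives $\|u-\bar u\|_\sharp=O(e)$. Also $\|L_b\|$, $\|R_b\|$ and $\|D-\bar D\|$ are $O(e)$. By (8), $W$ is within $O(e)$ of $\bar W(M)=\bar LM\bar R+\bar DM$, as an operator in $\|\cdot\|_\diamond$.

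On matrices $M\pi$ and $M(I-\pi)$, the operator $\bar W$ is left multiplication by $p\bar L+\bar D$ and $\bar L+\bar D$, respectively. By Sherman–Morrison, $\bar W^{-1}$ has norm $O(1)$ in $\|\cdot\|_\diamond$. Moreover, $\bar W^{-1}M-(I+\bar D)^{-1}M$ has rank at most two. Parts 1 and 2 of Lemma A.4 therefore give
$$\|H-G\|_\diamond=\|2\mathcal PW^{-1}G-G\|_\diamond=O(e)\|G\|_\diamond.$$
Hence $G=H+O(e)$ and $X^+=2\bar W^{-1}H+O(e)$.

Substitution, using (7) and part 4 of Lemma A.4, gives $\bar W(X(x^+))=2H+O(\nu)$. So $X^+=X(x^+)+O(e)$. It follows that $\sigma_2(X^+)$ and $\rho_{s+1}(X^+)/w$ are $1+O(e)$, which controls the updated thresholds. ∎
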